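# How Much Smoothness Does Fictitious Play by Cases Need?

Claude

*Autonomous unpublished manuscript*

Two players face a new random $2\times2$ game at each date and reply to the opponent's record in all past games. We show that, if the games are i.i.d. and the choice probabilities are continuous, opinions converge almost surely, even when the fixed points form a continuum. The result is false if independence is weakened to pairwise independence. For pairwise independent, identically distributed games with strategic complementarities we find the critical smoothness: a modulus of continuity $(\log\log(1/r))^{-\alpha}$ guarantees convergence if and only if $\alpha>1$.

## 1. INTRODUCTION

A person who learns from precedents works with a sample, and every sample contains errors. Near an isolated stable convention, these errors are corrected. Along a continuum of conventions nothing corrects them, and it is not clear that opinions ever settle.

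LiCalzi (1995) modelled learning from precedents as *fictitious play by cases*. He proved almost sure convergence in $2\times2$ games under three hypotheses. Payoffs are independent across dates and across players, choice probabilities are $C^2$ functions of opinions, and all fixed points are hyperbolic. Fudenberg and Kreps (1993) had treated perturbed games with a unique mixed equilibrium, and Kaniovski and Young (1995) studied a related process. The strongest result we know is due to Benaïm and Hirsch (1999), who allow countably many fixed points when the choice probabilities are smooth. For one-dimensional urn processes, by contrast, Hill *et al.* (1980) need nothing but continuity.

This suggests our question: *How far can the hypotheses of LiCalzi's theorem be weakened before convergence fails?*

Section 2 describes the model and shows by a simple example that continuity cannot be dropped. Section 3 proves that for i.i.d. games nothing else is needed (Theorem 3). It then turns to identically distributed games with strategic complementarities, continuous choice probabilities and polynomially decaying correlations. Here opinions converge if one player's choice probability is absolutely continuous, or has a modulus of continuity $\omega$ with

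$$\int_0^{1/2}\frac{\omega(r)}{r\log(1/r)}\,dr<\infty. \tag{1}$$

Section 4 gives the matching counterexamples (Theorem 6). For every concave modulus that violates (1) and is at least of order $1/\log(1/r)$, both opinions can oscillate between $1/4$ and $3/4$ forever, with probability one. The games can be chosen pairwise independent. Alternatively, they can be chosen stationary and mixing, with polynomially decaying correlations. Hence Theorem 3 cannot be obtained from second-moment estimates on the draws. Its proof uses the sign of the sampling error as well as its size. Section 5 lists some open questions, and the Appendix proves two lemmas.

## 2. THE MODEL

### *The Algorithm*

Row and Column each have two actions, 1 and 0. At each date $t=1,2,\ldots$ a $2\times2$ game is drawn. Throughout, the draws are identically distributed.

Let $p_t$ be Column's opinion after $t$ rounds. It is the initial weight on Row's action 1 plus the number of times Row has played it, divided by the total initial weight plus $t$. Thus $tp_t$ differs from that number by $O(1)$. Row's opinion $q_t$ about Column is defined in the same way. At date $t+1$ each player chooses a best reply in the current game to the current opinion, with ties going to action 1.

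Let $F(q)$ be the probability that a drawn game makes Row choose 1 at opinion $q$, and let $G(p)$ be the corresponding probability for Column. In any single game the choice is monotone in the opinion, so $F$ and $G$ have bounded variation. The set of fixed points is

$$\Phi=\{(p,q): p=F(q),\ q=G(p)\}.$$

ASSUMPTION 1 (Continuity). *$F$ and $G$ are continuous on $[0,1]$.*

This holds whenever a tie has probability zero at each given opinion.

### *An Example*

Suppose that Row always wants to match Column's action, while a fair coin decides which action is dominant for Column. Then $G\equiv1/2$, and $F$ jumps from 0 to 1 at $1/2$.

If Row starts with equal weights, $p_t$ is, up to $O(1/t)$, the fraction of time that a simple random walk has been nonnegative. By the arcsine law and the Hewitt–Savage zero-one law, $\liminf p_t=0$ and $\limsup p_t=1$ a.s. So a single jump can destroy convergence, even with i.i.d. draws.

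### *Limit Sets*

The first lemma is deterministic. For area-contracting planar flows its content is known (Benaïm and Hirsch, 1999; Benaïm, 1999, Section 6). Our vector field need not generate a flow, so the Appendix adapts the argument.

LEMMA 1 (Limit Set Lemma). *Under Assumption 1, suppose that*

$$p_t=\frac1t\sum_{s<t}F(q_s)+o(1),\qquad q_t=\frac1t\sum_{s<t}G(p_s)+o(1). \tag{2}$$

*Then the set $L$ of cluster points of $(p_t,q_t)$ is either a point of $\Phi$ or an arc $\{(p,G(p)):p_-\le p\le p_+\}\subseteq\Phi$. In the second case $G$ is strictly monotone on $[p_-,p_+]$, with inverse $F$.*

The rest of the paper asks whether opinions can travel back and forth along such an arc.

## 3. CONVERGENCE WITHOUT SMOOTHNESS

### *Independent Draws*

The idea is as follows. The running maximum of $p_t$ can approach a suitable level $p^*$ at most at the rate $1/t$. It can do so only while Column's sampling error is positive, which is half of logarithmic time. This leaves a distance of about $t^{-1/2}$, exactly the size of the noise. We break the tie by finding a pattern of errors that wastes some of the favorable time, whatever $F$ and $G$ may be.

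Fix $q^*\in(0,1)$ and a small $\eta>0$. Let each $U_t$ be uniform on $[0,1]$ and independent of the past, and let $g_t\in[q^*-\eta,q^*]$ be adapted. Put

$$M(t)=\sum_{1\le s\le t}\bigl(\mathbf 1\{U_s\le g_{s-1}\}-g_{s-1}\bigr),\qquad Z(\tau)=e^{-\tau/2}M(e^\tau).$$

Call the block $[4n,4n+4]$ *good* if, with time measured from its left end,

$$0<Z<1\text{ on }[0,2],\qquad Z<-5\text{ on }[2.1,3],\qquad Z>0\text{ on }[3.1,4].$$

Let $\Xi_n$ be the length of time in this block during which $Z>0$, reduced by $e^{-5}$ if the block is good. Note that $0\le\Xi_n\le4$. The next lemma is proved in the Appendix.

LEMMA 2 (Occupation Lemma). *For each $q^*$ there is $\varepsilon>0$ such that, for all sufficiently small $\eta$,*

$$\limsup_{n\to\infty}\frac1{4n}\sum_{j<n}\Xi_j\le\frac12-2\varepsilon\quad\text{a.s.}$$

THEOREM 3. *If the games are i.i.d. and Assumption 1 holds, then for any initial weights $(p_t,q_t)$ converges a.s. to a point of $\Phi$. The two players' payoffs within a game may be arbitrarily dependent.*

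*Proof.* By Azuma's inequality, the errors in (2) and $M(t)/t$ are a.s. $O(t^{-1/2}\log t)$. Hence Lemma 1 applies. Suppose that $L$ is an arc with positive probability. Then some fixed rational interval lies in the interior of its $q$-projection with positive probability, and we work on this event. After relabelling Row's actions if necessary, the arc is increasing.

*Step 1: the barrier.* Choose $q^*$ inside the interval at which $F$ is differentiable, and put $p^*=F(q^*)$. Take $\eta$ so small that Lemma 2 applies and $[q^*-2\eta,q^*+\eta]$ lies in the interval. The opinions approach $L$. So for all large $t$ and all $x\in[q^*-\eta,q^*+\eta]$,

$$p_t\le F(x)\ \Rightarrow\ G(p_t)\le x,\qquad q_t\le x\ \Rightarrow\ F(q_t)\le F(x). \tag{3}$$

By enlarging the probability space, we may assume that Column plays 1 at date $t+1$ exactly when $U_{t+1}\le G(p_t)$. Let $g_t$ be the point of $[q^*-\eta,q^*]$ nearest to $G(p_t)$.

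Write $p(\tau),q(\tau)$ for the opinions at date $\lfloor e^\tau\rfloor$. Let $\gamma=(1-\varepsilon)/2$ and

$$y(\tau)=e^{-\tau}\int_0^{e^\tau}F(q_{\lfloor s\rfloor})\,ds+e^{-\gamma\tau}.$$

Then $y-p\to0$, eventually $y\ge p$, and $y'\le F(q)-y+e^{-\gamma\tau}$ almost everywhere.

The lower end of $L$ is a cluster point. So there are arbitrarily late dates $t_0=e^{\tau_0}$ with $y(\tau_0)<F(q^*-\eta)$ and $q(\tau_0)<q^*-2\eta$. For $\tau\ge\tau_0$ define

$$m(\tau)=\max\Bigl\{F(q^*-\eta),\ \max_{[\tau_0,\tau]}y\Bigr\},$$

$$D=p^*-m,\qquad d=p^*-y,\qquad h=p^*-F(q).$$

Thus $D$ is nonincreasing and $D\le d$. Since $p$ exceeds $p^*$ at some later date, there is a first time $\tau_1>\tau_0$ with $D(\tau_1)=e^{-(1/2-\varepsilon)\tau_1}$. We work on $[\tau_0,\tau_1]$. Terms $o(1)$ are uniform on this interval as $\tau_0\to\infty$.

*Step 2: the speed of approach.* For $t_0\le s\le t=e^\tau$ we have $p_s\le m(\tau)<p^*$, so (3) gives $G(p_s)\le g_s\le G(m(\tau))$. Counting Column's actions,

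$$t\,q(\tau)\le t_0(q^*-2\eta)+(t-t_0)G(m(\tau))+M(t)-M(t_0)+O(1).$$

Since $G(m)\ge q^*-\eta$, there is a margin $\eta t_0$, which absorbs the last two terms. Therefore

$$q(\tau)\le G(m(\tau))+e^{-\tau/2}Z(\tau). \tag{4}$$

By (3), (4) and differentiability at $q^*$, we have $h\ge-o(1)D$. The bound on $y'$ then gives

$$d'\ge h-d-o(1)D\ge-(1+o(1))\,d. \tag{5}$$

Let $\rho=-D'/D$. Almost everywhere, either $D'=0$, or $D=d$ and $D'=d'$. Hence $\rho\le(1-h/D)^++o(1)$. If $Z\le0$, then (3) and (4) give $h\ge D$. Consequently

$$\rho\le\mathbf 1\{Z>0\}+o(1). \tag{6}$$

*Step 3: good blocks.* We claim that $\int\rho\le\Xi_n+o(1)$ over each block $n$ contained in $[\tau_0,\tau_1]$. By (6), only good blocks need an argument, and in each we must save $e^{-5}$ at times when $Z>0$. Measure time from the left end of the block.

If $h\ge e^{-5}D$ throughout $[0,1]$, then $\rho\le1-e^{-5}+o(1)$ there, which suffices. If $D(2)\ge D(1)/2$, then $\int_1^2\rho\le\log2$, which also suffices.

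In the remaining case $D(1)>2D(2)$, and $h(\sigma)<e^{-5}D(\sigma)$ for some $\sigma\in[0,1]$. By (6), $e^{-5}D(\sigma)<D(3)$. So $F(q(\sigma))>m(3)$, and (3) gives $q(\sigma)>G(m(3))$. Since $Z(\sigma)<1$, inequality (4) yields

$$G(m(3))<G(m(\sigma))+e^{-2n}.$$

On $[2.1,3]$ the last term of (4) is less than $-5e^{-3/2}e^{-2n}<-e^{-2n}$. Hence $q<G(m(\sigma))$ there, and so $h\ge D(\sigma)>2D(2.1)$. The first inequality in (5) now gives

$$d(3)\ge\bigl(2-e^{-0.9}-o(1)\bigr)D(2.1)>1.55\,D(3).$$

As $e^{0.4}<1.5$, the second inequality in (5) keeps $d$ above $D(3)$ on $[3,3.4]$. Thus $\rho=0$ on $[3.1,3.4]$, where $Z>0$. This proves the claim.

*Step 4: conclusion.* Sum over blocks, using $\Xi_j\ge0$ and Lemma 2. The two incomplete blocks contribute $O(1)$, so

$$\log\frac{D(\tau_0)}{D(\tau_1)}\le\Bigl(\frac12-2\varepsilon+o(1)\Bigr)\tau_1.$$

But $D(\tau_0)=p^*-F(q^*-\eta)$ is a positive constant, so the left side equals $(1/2-\varepsilon)\tau_1+O(1)$. This is impossible for large $\tau_0$. ∎

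### *Dependent Draws*

We now relax independence, within a class that contains the coordination games of type $T_{33}$ in LiCalzi (1995).

ASSUMPTION 2 (Complementarity). *The game at date $t$ has real thresholds $\theta_t,\theta_t'$ such that Row plays 1 if and only if $q_{t-1}\ge\theta_t$, and Column plays 1 if and only if $p_{t-1}\ge\theta_t'$.*

Any thresholds can occur. For instance, let action 0 pay Row nothing, and let action 1 pay him Column's action minus $\theta_t$. Under Assumption 2, $F$ and $G$ are the distribution functions of the thresholds, restricted to $[0,1]$.

ASSUMPTION 3 (Decay of correlations). *There are $C,a>0$ such that, for all $x\in[0,1]$ and $s\ne t$,*

$$\bigl|\operatorname{Cov}(\mathbf 1\{\theta_s\le x\},\mathbf 1\{\theta_t\le x\})\bigr|\le C|s-t|^{-a},$$

*and likewise for $\theta'$.*

Pairwise independent draws are a special case.

LEMMA 4. *Under Assumptions 1–3 there is $\beta>0$ such that, a.s.,*

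$$\sup_{x\in[0,1]}\bigl|\#\{s\le t:\theta_s\le x\}-tF(x)\bigr|=o(t^{1-\beta}),$$

*and likewise for $\theta'$ and $G$. Moreover, (2) holds a.s.*

*Proof.* We may assume $a<1$, so that each count has variance $O(t^{2-a})$. Take a grid of $O(t^{a/4})$ points between which $F$ increases by at most $t^{-a/4}$. By Chebyshev's inequality and monotonicity, the supremum exceeds $2t^{1-a/4}$ with probability $O(t^{-a/4})$. These probabilities are summable along $t_n=\lceil n^{8/a}\rceil$, and $t_{n+1}-t_n=O(t_n^{1-a/8})$. So any $\beta<a/8$ will do.

Between dates $u$ and $(1+\delta)u$, the opinion $q$ moves by at most $\delta$. Over these dates, both the number of Row's plays of 1 and $\sum F(q_s)$ lie between $\delta uF(q_u-\delta)-o(u)$ and $\delta uF(q_u+\delta)+o(u)$, with arguments truncated to $[0,1]$. Summing over such ranges and letting $\delta\to0$ gives the first equation in (2). The second is symmetric. ∎

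THEOREM 5. *Let Assumptions 1–3 hold. Suppose that one of $F,G$ either is absolutely continuous or has a nondecreasing modulus of continuity $\omega$ satisfying (1). Then for any initial weights $(p_t,q_t)$ converges a.s. to a point of $\Phi$.*

*Proof.* Say that the condition holds for $F$. Fix a realization satisfying Lemma 4, and suppose that $L$ is an arc, necessarily increasing. For large $u$, if $q_s\le x$ for $u\le s<t$, then

$$p_t\le F(x)-\frac ut\bigl(F(x)-p_u\bigr)+u^{-\beta}. \tag{7}$$

The same holds with the players exchanged.

Fix $p_-<v_0<\bar v<p_+$. Suppose that at a late date $u$ we have $p_u\le v$ and $q_u\le G(v)$, where $v\in[v_0,\bar v]$. Put $r=u^{-\beta}$, and let $J$ be the interval of length $r^{1/2}$ with left end $G(v+r^{1/4})$. It lies in the $q$-projection of $L$. By the pigeonhole principle, $J$ contains an interval $[x,x+r]$ with $F(x+r)-F(x)\le2r^{1/2}$.

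We claim that $p_t\le F(x)$ and $q_t\le x+r$ for $u\le t\le u^{1+\beta/5}$. This is true at $u$. Suppose it is true before $t$. Column's version of (7) gives $q_t\le G(F(x))+r=x+r$. Since $u/t\ge r^{1/5}$, Row's version gives

$$p_t\le F(x)+2r^{1/2}-r^{1/5}r^{1/4}+r\le F(x),$$

which proves the claim.

Throughout these dates, therefore, $p_t\le v'$ and $q_t\le G(v')$, where $v'=F(\max J)$. Writing $\Delta F(J)$ for the increment of $F$ over $J$, we have

$$v'=v+r^{1/4}+\Delta F(J).$$

Start from $v_0$ at a date $u_0$, which can be taken arbitrarily late, and iterate with $u_{k+1}=\lfloor u_k^{1+\beta/5}\rfloor$. The intervals $J_k$ are disjoint, and $r_k\le r_0^{\lambda^k}$ with $\lambda=1+\beta/6$. So $\sum r_k^{1/4}$ and $\sum|J_k|$ tend to zero as $u_0\to\infty$. If $F$ is absolutely continuous, so does $\sum\Delta F(J_k)$. Under (1) the same conclusion follows from

$$\sum_{k\ge0}\omega\bigl(\delta^{\lambda^k}\bigr)\le\frac1{\log\lambda}\int_0^{\delta^{1/\lambda}}\frac{\omega(r)}{r\log(1/r)}\,dr,\qquad\delta=r_0^{1/2}.$$

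For large $u_0$ the iteration therefore never passes $\bar v$. This gives $\limsup p_t\le\bar v<p_+$, a contradiction. ∎

## 4. DIVERGENCE AT THE CRITICAL MODULUS

THEOREM 6. *Let $\omega$ be continuous, increasing and concave on $[0,1]$, with $\omega(0)=0$ and $\liminf_{r\to0}\omega(r)\log(1/r)>0$. Suppose that (1) fails. Then there is an identically distributed sequence of games satisfying Assumptions 1–3, with both $F$ and $G$ of modulus $O(\omega)$, such that for any initial weights, a.s.,*

$$\liminf p_t=\liminf q_t=\tfrac14,\qquad\limsup p_t=\limsup q_t=\tfrac34.$$

*Row's sequence of payoffs is independent of Column's. The games can be chosen to be either*

(i) *pairwise independent, or*

(ii) *stationary and mixing in the sense of ergodic theory.*

The lower bound on $\omega$ is mild, since $1/\log(1/r)$ satisfies (1). A modulus equal to $(\log\log(1/r))^{-\alpha}$ near zero falls under Theorem 5 when $\alpha>1$ and under Theorem 6 when $0<\alpha\le1$.

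The arc of fixed points in the construction resembles a staircase at infinitely many scales. A small, persistent sampling error carries the opinions around one corner each time the date is cubed.

### *The Choice Probabilities*

Call $(F,G)$ an *inverse pair* if both functions equal $1/4$ on $[0,1/4]$, both equal $3/4$ on $[3/4,1]$, and they are mutually inverse increasing homeomorphisms of $[1/4,3/4]$. Put

$$T_k=2^{3^k},\qquad b_k=1/T_{k+1}.$$

Even levels $k$ belong to Row, and for them we write $H^k=F$ and $X^k=p$. Odd levels belong to Column, with $H^k=G$ and $X^k=q$.

An *upward ladder* is a sequence $c_{k_0},\ldots,c_{k_1}$ in $[1/4,3/4]$, with $k_0$ odd, $k_1$ even and $c_{k_0}=1/4$, such that

$$H^k(c_{k-1}+b_{k-1})>c_k\qquad(k_0<k\le k_1), \tag{8}$$

$$c_{k+2}-c_k\ge4^{-k}\qquad(k_0\le k\le k_1-2). \tag{9}$$

Its *top* is $c_{k_1}$. A *downward ladder* is an upward ladder for the reflected pair $1-F(1-\cdot)$, $1-G(1-\cdot)$.

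LEMMA 7. *For $\omega$ as in Theorem 6, some inverse pair of modulus $O(\omega)$ has infinitely many ladders, alternately upward and downward, on disjoint ranges of levels and with tops tending to $3/4$.*

*Proof.* Let $(F,G)$ be a piecewise linear inverse pair whose slopes on $[1/4,3/4]$ lie in $[1/\Lambda,\Lambda]$, and let $\delta>0$. We add a ladder by a small perturbation.

Take a large odd $k_0$ and put $P_{k_0-1}=1/4$. For even $k>k_0$ put

$$r_k=b_k/2,\qquad\ell_k=\delta\,\omega(r_k),\qquad P_k=P_{k-2}+\ell_k.$$

The part of the integral (1) over $[r_{k+2},r_k]$ is at most $\omega(r_k)\log9$, so $\sum\ell_k=\infty$. Let $k_1$ be the last even index with $P_{k_1}<3/4$. Note that $\ell_k\to0$, and that $\ell_k$ is at least a constant multiple of $3^{-k}$.

For each even $k\in(k_0,k_1]$, replace the graph of $G$ over $[P_{k-2},P_k]$ by two segments that join its endpoints to

$$\bigl(P_k-r_k,\ G(P_{k-2})+r_k\bigr).$$

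For large $k_0$ this defines a piecewise linear inverse pair $(\hat F,\hat G)$. Set $c_k=P_k-r_k$ for even $k$, and $c_k=G(P_{k-1})$ for odd $k$. For even $k$,

$$\hat F(c_{k-1}+b_{k-1})>\hat F(c_{k-1}+r_k)=c_k,\qquad\hat G(c_k+b_k)>\hat G(P_k)=c_{k+1},$$

which gives (8). The gaps in (9) are at least $\ell_{k+2}$ for even $k$ and $\ell_{k+1}/\Lambda$ for odd $k$. So for large $k_0$ we have a ladder, with top as close to $3/4$ as we wish.

Each of $\hat F-F$ and $\hat G-G$ is a sum of bumps on nonoverlapping intervals. Bump $k$ has height at most $\Lambda\ell_k$ and Lipschitz constant at most $\Lambda\ell_k/r_k$. By concavity, $\omega(r_k)\min(1,s/r_k)\le\omega(s)$. At most two bumps affect any increment, so both differences have modulus $4\Lambda\delta\,\omega$.

Now start from the identity on $[1/4,3/4]$ and repeat this step on higher and higher levels, reflecting at every other step. At step $j$ choose $\delta$ so small that the change has modulus $2^{-j}\omega$, and uses at most a fraction $2^{-j-1}$ of the original slack in each earlier inequality (8). The uniform limits are mutually inverse on $[1/4,3/4]$, have modulus $O(\omega)$, and retain all the ladders. ∎

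### *Climbing a Ladder*

Fix this pair. Row's thresholds will be generated from variables $U_t$, each uniform on $[0,1]$. Let $\theta_t=-1$ if $U_t\le1/4$, let $\theta_t=2$ if $U_t>3/4$, and let $\theta_t=G(U_t)$ otherwise. Row then plays 1 exactly when $U_t\le F(q_{t-1})$. Column's thresholds are generated symmetrically from an independent sequence. Write $U^k$ for the sequence of the player who owns level $k$.

Call a level $k$ of an upward ladder *favored* if

$$\#\{s\le t:U^k_s\le c_k\}\ge c_kt+2T_{k-1}\qquad\text{for }T_k\le t\le2T_{k+1}. \tag{10}$$

For a downward ladder, replace $U^k$ by $1-U^k$.

LEMMA 8. *Suppose that Assumption 3 holds and that, a.s., all but finitely many ladder levels are favored. Then the opinions have the upper and lower limits stated in Theorem 6.*

*Proof.* Consider a sufficiently late upward ladder. We show by induction on $t$ that

$$X^k_t\ge c_k+b_k\qquad\text{whenever }k_0\le k\le k_1\text{ and }T_k\le t\le T_{k_1}.$$

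Suppose this holds before $t$. By (8), the owner of any level $k$ of the ladder has played 1 at every date $s\in(T_{k-1},t]$ with $U^k_s\le c_k$. For $k=k_0$ this is true because $H^k\ge1/4$.

If $T_k\le t\le2T_{k+1}$, then (10) gives

$$tX^k_t\ge c_kt+T_{k-1}-O(1)\ge c_kt+2\ge(c_k+b_k)t.$$

If $t>2T_{k+1}$, then $k+2\le k_1$. The same player has also played 1 at every date in $(T_{k+1},t]$ with $c_k<U^k_s\le c_{k+2}$. By (9) and Lemma 4,

$$tX^k_t\ge c_kt+\tfrac12\,4^{-k}t-T_{k-1}-o(t^{1-\beta})\ge(c_k+b_k)t.$$

This completes the induction.

In particular, $p$ exceeds the top of the ladder at date $T_{k_1}$. So $\limsup p_t\ge3/4$, and by reflection $\liminf p_t\le1/4$. By Lemmas 1 and 4, $L$ is the whole of $\Phi$, which is the graph of $G$ over $[1/4,3/4]$. ∎

### *The Draws*

Random walks with pairwise independent steps can behave very differently from ordinary ones. Benjamini *et al.* (2006), for example, construct one that is a.s. bounded. We need one that stays above its mean.

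LEMMA 9. *For every $c\in[1/4,3/4]$ there are pairwise independent Bernoulli$(c)$ variables $\xi_1,\xi_2,\ldots$ such that, uniformly in $c$,*

$$P\Bigl(\sum_{s\le t}\xi_s\ge ct+t^{3/8}\text{ for all }t\ge T\Bigr)=1-O(T^{-1/18}).$$

*Proof.* Use independent blocks, the $j$th of length $n=j^2$. In each block draw an integer $N\in[0,n]$ with mean $cn$ and variance $c(1-c)n$, and place $N$ ones uniformly at random. Two given terms both equal 1 with probability $E[N(N-1)]/(n(n-1))=c^2$. So the terms are pairwise independent.

For small $j$ let $N$ be binomial. For large $j$ put $\pi=j^{-3/2}$, $v=\lceil cn+j^{1/5}\rceil$ and $w=v-cn$. Let $N=v$ with probability $1-\pi$. Otherwise draw $N$ from a law with mean and variance

$$\mu=cn-\frac{(1-\pi)w}{\pi},\qquad V=\frac1\pi\Bigl(c(1-c)n-\frac{(1-\pi)w^2}{\pi}\Bigr).$$

This gives $N$ the required moments. Here $\mu\sim cn$ and $V\sim c(1-c)j^{7/2}$, so $1/4\le V\le\mu(n-\mu)$. Such a law therefore exists: mix the law with mean $\mu$ on the integers adjacent to $\mu$ and the law with mean $\mu$ on $\{0,n\}$.

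Call block $j$ typical if $N=v$ and, for every $i$, its first $i$ terms sum to at least $ci-j^{1.1}$. By Hoeffding's (1963) inequality for sampling without replacement, it is atypical with probability $O(j^{-3/2})$. Let $J=\lceil T^{1/9}\rceil$. With probability $1-O(T^{-1/18})$, all blocks from $J$ on are typical. On this event, if $t\ge T$ lies in block $j$, then

$$\sum_{s\le t}\xi_s-ct\ge\sum_{J\le i<j}i^{1/5}-J^3-j^{1.1}.$$

Since $j$ is of order $t^{1/3}$, the right side is of order $t^{2/5}$. It exceeds $t^{3/8}$ when $T$ is large. ∎

*Proof of Theorem 6.* We verify the hypotheses of Lemma 8 in each case.

(i) Give each ladder level $k$ the window of dates $(2T_{k-1},2T_{k+1}]$. The windows of one player are disjoint. In the window of level $k$, let a sequence from Lemma 9 with $c=c_k$ decide whether $U^k_t\le c_k$. For a downward ladder, let it decide whether $1-U^k_t\le c_k$. Given these decisions, draw the $U^k_t$ independently and uniformly from the indicated subintervals. Use independent randomness in different windows, and i.i.d. uniform draws at all other dates.

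The resulting variables are uniform and pairwise independent, so Assumption 3 holds. Except with probability $O(T_k^{-1/18})$, the count in (10) is at least

$$c_kt-2T_{k-1}+(T_k/2)^{3/8}$$

throughout the required range. Since $T_{k-1}=T_k^{1/3}$, this implies (10) for large $k$. By the Borel–Cantelli lemma, all but finitely many levels are favored.

(ii) Put $a_k=T_k^{-1/4}$ and $n_k=2T_{k+1}$. Discard finitely many ladders so that $\sum k^2a_k\le1/4$, the sum being over ladder levels. Let shocks of each level $k$ occur independently at all integer dates. Choose their rate so that $n_k$ consecutive dates contain a shock with probability $k^{-2}$. Define

$$B^k_t=\pm a_k\bigl(1-k^2\,\mathbf 1\{\text{a level-}k\text{ shock occurs in }(t-n_k,t]\}\bigr),$$

with the plus sign for upward ladders and the minus sign for downward ones. These variables have mean zero.

For each player let $B_t$ be the sum of $B^k_t$ over that player's levels. Given the shocks, draw the player's $U_t$ independently, with density $1+4B_t$ on $[0,1/4]$, density 1 on $(1/4,3/4]$, and density $1-4B_t$ on $(3/4,1]$. Unconditionally $U_t$ is uniform, while

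$$P(U_t\le c\mid\text{shocks})=c+B_t\qquad\text{for }c\in[1/4,3/4].$$

The process is a shift-equivariant function of an i.i.d. sequence, so it is stationary and mixing. The covariance in Assumption 3 at lag $n$ is at most $\sum_{n_k>n}k^2a_k^2=O(n^{-1/7})$ in absolute value.

It remains to check (10) for $T_k\le t\le n_k$. By symmetry, consider an upward level. We split the excess of the count over $c_kt$ into four parts. Each estimate below holds a.s. for all large $k$.

- *Level $k$.* With probability at least $1-2k^{-2}$, we have $B^k_s=a_k$ for all $1\le s\le n_k$. By the Borel–Cantelli lemma, this level contributes $a_kt$.
- *Levels $j\ge k+2$.* These contribute at most $t\sum_jj^2a_j=o(a_kt)$ in absolute value.
- *Levels $j\le k-2$.* The variables $B^j_s$ in one residue class modulo $n_j$ are independent. Hoeffding's inequality and a union bound over classes and levels give $|\sum_{s\le t}B^j_s|\le j^2a_j\sqrt{2n_jt}\,\log t$ for all large $t$. Since $a_j\sqrt{n_j}\le\sqrt2\,T_k^{5/36}$, the total is at most $t\,T_k^{-13/36+o(1)}=o(a_kt)$.
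- *The remaining noise.* By Hoeffding's inequality, the count differs from its conditional mean given the shocks by $O(\sqrt t\log t)=o(a_kt)$.

The excess is therefore $(1+o(1))a_kt\ge\frac12T_k^{3/4}>2T_{k-1}$, as required. ∎

## 5. CONCLUDING REMARKS

In $2\times2$ fictitious play by cases, independence and smoothness are substitutes. With i.i.d. draws, continuity suffices for convergence. With pairwise independent draws and complementarities, a modulus satisfying (1) suffices, and Theorem 6 shows that this condition is sharp.

Three questions remain open. First, we do not know whether $k$-wise independence is enough in Theorem 3 for some fixed $k$. Second, our pairwise independent example is not stationary, and our stationary example has long memory. Stationarity together with summable correlations might restore convergence. Third, we have not classified the discontinuous choice probabilities for which i.i.d. draws lead to divergence.

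## APPENDIX

### *Proof of the Limit Set Lemma*

Extend $F$ and $G$ continuously by constants outside $[0,1]$. Let $f(p,q)=(F(q)-p,\ G(p)-q)$, whose zero set is $\Phi$. Define

$$x(\tau)=e^{-\tau}\int_0^{e^\tau}\bigl(F(q_{\lfloor s\rfloor}),G(p_{\lfloor s\rfloor})\bigr)\,ds.$$

By (2), this curve has limit set $L$ and satisfies $x'=f(x)+o(1)$. So $L$ is compact and connected. By the Arzelà–Ascoli theorem, each point of $L$ lies on a solution of $z'=f(z)$ that stays in $L$ for all real times.

*Step 1: local structure.* Let $f(z)\ne0$, say $f_1(z)\neq0$; the other case is symmetric. Near $z$, orbits are $C^1$ graphs solving $dq/dp=f_2/f_1$. For two such graphs $q_1,q_2$ and a smooth function $\chi$, Leibniz's rule gives

$$\frac d{dp}\int_{q_1(p)}^{q_2(p)}\chi f_1\,dq=\int_{q_1(p)}^{q_2(p)}(\nabla\chi\cdot f-2\chi)\,dq. \tag{11}$$

This uses only the continuity of $f$ and the identities $\partial_pf_1=\partial_qf_2=-1$.

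Take $\chi=1$. The flux $\varphi=\int_{q_1}^{q_2}f_1\,dq$ satisfies $|\varphi'|=2|q_2-q_1|\le C|\varphi|$. By Gronwall's inequality, two graphs that meet must coincide. Hence the graphs through a short vertical segment centered at $z$, taken over a short interval of $p$, partition a neighborhood $Q$ of $z$. Each of them either lies in $L$ or misses it.

*Step 2: $L$ has area zero and connected complement.* Let $\Omega$ be the unbounded component of $\mathbf R^2\setminus L$, and let $K=\mathbf R^2\setminus\Omega$. The set $\Omega\cap Q$ is a countable disjoint union of strips between graphs. Let $\chi$ be supported in the interior of $Q$. By (11), the integral of $\nabla\chi\cdot f-2\chi$ vanishes over each strip and over $Q$ itself. Therefore

$$\int_K\nabla\chi\cdot f=2\int_K\chi. \tag{12}$$

By a partition of unity, (12) holds for every smooth $\chi$ that vanishes near $\Phi$.

Since $F$ is continuous and of bounded variation, $\Phi$ lies on a curve of finite length. Its $\delta$-neighborhood thus has area $O(\delta)$, and $f=o(1)$ on that neighborhood as $\delta\to0$. Choose $0\le\chi\le1$ vanishing near $\Phi$, equal to 1 outside the $\delta$-neighborhood, and with $|\nabla\chi|=O(1/\delta)$. Letting $\delta\to0$ in (12) shows that $K$ has area zero. In particular, $\mathbf R^2\setminus L$ has no bounded component.

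*Step 3: $L\subseteq\Phi$.* Suppose that the point $z$ of Step 1 belongs to $L$. Since $L$ contains no strip, the vertical segment through $z$ has points $z_1,z_2\notin L$ on opposite sides of $z$. By Step 2, they can be joined by a path that misses $L$. Identifying the plane with $\mathbf C$, it follows that $\arg\bigl((w-z_1)/(w-z_2)\bigr)$ has a bounded continuous branch for $w$ in a neighborhood of $L$.

This branch equals $\pi$ modulo $2\pi$ exactly on the segment between $z_1$ and $z_2$. The curve $x$ eventually stays in the neighborhood. Because it returns arbitrarily near $z$ and $x_1'=f_1(x)+o(1)$, it crosses the segment infinitely often, and eventually always in the same direction. The branch is then unbounded along $x$, a contradiction.

Finally, both coordinate projections are injective on $\Phi$. So a compact connected subset of $\Phi$ is a point or a strictly monotone arc of the stated form. ∎

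### *Proof of the Occupation Lemma*

We pass to a stationary process in logarithmic time, as in proofs of the almost sure central limit theorem (Brosamler, 1988).

Write $M=S+R$, where $S(t)=\sum_{s\le t}(\mathbf 1\{U_s\le q^*\}-q^*)$. Then $R$ is a martingale whose increments have conditional variance at most $\eta$. A centered i.i.d. sum with bounded terms can be coupled with a Brownian motion $W$ of the same variance so that the difference is a.s. $O(\log t)$ (Komlós *et al.*, 1976). Apply this to $S$, and put $Y(\tau)=e^{-\tau/2}W(e^\tau)$. This is a stationary, mixing Ornstein–Uhlenbeck process, and

$$Z(\tau)=Y(\tau)+e^{-\tau/2}R(e^\tau)+o(1).$$

Let $\Xi^\delta_n\ge0$ be the time in block $n$ during which $Y>-\delta$, reduced by $e^{-5}$ if $Y$ satisfies the inequalities for a good block with margin $\delta$. As $\delta\to0$,

$$E\,\Xi_n^\delta\to2-e^{-5}P(\text{the block is good for }Y).$$

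The probability is positive, because $Y$ has full support in $C[0,4]$. Fix $\delta,\varepsilon>0$ with $E\,\Xi^\delta_n\le2-12\varepsilon$. By the ergodic theorem, the averages of $\Xi^\delta_n$ converge a.s. to this expectation. Moreover, $\Xi_n\le\Xi^\delta_n$ on every block where $\sup|Z-Y|<\delta$.

To count the other blocks, put

$$A_n=e^{-2n}\max_{e^{4n}\le t\le e^{4n+4}}|R(t)-R(e^{4n})|.$$

By Doob's inequality, the second moment of $A_n$ given the history at the start of block $n$ is at most $4e^4\eta$. By the strong law for martingales, the averages of $A_n$ a.s. have upper limit at most $2e^2\sqrt\eta$. On block $n$,

$$e^{-\tau/2}|R(e^\tau)|\le e^{-2n}|R(1)|+\sum_{j\le n}e^{-2(n-j)}A_j.$$

Hence the blocks with $\sup|Z-Y|\ge\delta$ have upper density $O(\sqrt\eta/\delta)$, which is less than $\varepsilon$ for small $\eta$. Since $\Xi_n\le4$, the averages of $\Xi_n$ have upper limit at most $2-8\varepsilon$. Dividing by 4 completes the proof. ∎
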